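# Computing and Closing the Permanent Modality Gap in Contrastive Multimodal Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** CLIP-type models place images and texts in separate, nearly parallel regions. Earlier analyses of training assume this geometry and show that the *modality gap* closes slowly, or omit the normalization that makes it move. We analyze gradient flow on the population CLIP loss with cosine normalization and noisy pairs. For homogeneous data and overparameterized projection heads, we prove that training with a learned temperature reaches a global minimizer whose gap is strictly positive, although a gap-free global minimizer exists. We derive the parallel geometry and, for whitened features, compute the final gap exactly. Permanence extends to deep networks, and to arbitrary full-support finite distributions, under stated conditions. With a fixed temperature there is a sharp transition: the gap closes if and only if the inverse temperature is at most the nuclear norm of the centered pointwise mutual information. A linear penalty on the inverse temperature closes the gap exponentially fast, at a cost in loss that is quadratic in its strength.

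**Keywords:** modality gap, gradient flow, learned temperature, implicit bias

## 1 Introduction

CLIP (Radford et al., 2021) trains two encoders so that paired images and captions have similar unit embeddings. The two clouds of embeddings nevertheless remain apart (Liang et al., 2022), and their offset is nearly orthogonal to both clouds (Zhang et al., 2023). Is this gap a symptom of unfinished training, or is it where training ends?

**Prior work and its limits.** Yaras et al. (2024) identified the learned temperature as the main obstacle. They impose parallel modalities and train the offset as an extra scalar parameter. Assuming that every pair stays correctly matched, they prove that the gap is $\Omega(1/\log^2 t)$. This bound tends to zero, whereas their experiments show a plateau. Zhang et al. (2024) and Chowers et al. (2026) give conditions under which the gradient has no component along the gap, but their formulas omit normalization. To our knowledge, no earlier result determines the limiting gap of normalized encoders.

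**The gap as an outcome of the dynamics.** We study noisy pairs, for which the optimal logits are finite. Our main setting is *homogeneous* data, in which no image or caption is special. A gap-free optimum then exists, so training is responsible for any gap that remains. We show that the only direct force on the mean embeddings comes from normalization and is proportional to the temperature gradient. Removing the gap requires this force to have an infinite time integral. Learning the temperature makes the integral finite.

**Summary of contributions.**

- **Explaining the gap.** We derive the parallel geometry and bound the gap by the movement of the temperature for general backbones (Theorem 3.2). For projection heads we prove global convergence to a positive gap, including from Gaussian initialization (Theorem 3.3), and compute its size (Theorem 3.4). Theorem 3.5 treats wide networks and data without symmetry.
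- **Mitigating the gap.** We find the exact temperature at which the gap disappears (Theorem 4.1), and a penalty that closes it without knowledge of that temperature (Theorem 4.2).

Appendix A discusses further related work, and Appendix B contains all proofs.

## 2 Problem Setup

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_*$ for the nuclear norm.

**Contrastive loss.** Let $P$ be a distribution on a compact metric space $\mathcal X\times\mathcal Y$, different from the product of its marginals $P_X,P_Y$. Encoders $u,v$ with values in $\mathbb R^d$ give unit embeddings $\hat u=u/\|u\|$, $\hat v=v/\|v\|$ and logits
$$s(x,y)=\beta\langle\hat u(x),\hat v(y)\rangle,\qquad \beta=e^\nu .$$
For a batch of $n\ge2$ independent pairs, put $s_{ij}=s(x_i,y_j)$ and
$$L=J(s)=\mathbb E\,\frac1{2n}\sum_{i=1}^n\Big[\log\sum_je^{s_{ij}}+\log\sum_je^{s_{ji}}-2s_{ii}\Big]-\log n .$$
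Thus $L=0$ is chance level. The *modality gap* is $\Delta=\|\mathbb E\hat u-\mathbb E\hat v\|$.

**Gradient flow dynamics.** The encoder weights $w$ and the temperature parameter follow
$$\dot w=-\nabla_wL,\qquad \dot\nu=\eta(\rho-\varepsilon\beta),\qquad \rho:=-\partial L/\partial\nu. \tag{1}$$
The temperature is learned if $\eta>0$ and fixed if $\eta=0$. Taking $\varepsilon>0$ adds the penalty $\varepsilon\beta$ to the loss. Unless stated otherwise, $\varepsilon=0$. Subscripts $0$ and $\infty$ denote initial and limiting values.

**Homogeneous data.** We call $P$ *homogeneous* if a compact group $\mathcal G$ acts continuously and transitively on each of $\mathcal X$ and $\mathcal Y$, and $(x,y)\mapsto(gx,gy)$ preserves $P$. The encoders are *equivariant* if $u(gx)=\pi(g)u(x)$ and $v(gy)=\pi(g)v(y)$ for a single orthogonal representation $\pi$.

**The head model.** Here $P$ is homogeneous and
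$$u=Wf(x)+b_X,\qquad v=Vh(y)+b_Y .$$
The frozen features $f\in\mathbb R^p$, $h\in\mathbb R^q$ are continuous and centered, with positive definite covariances $\Sigma_X,\Sigma_Y$. They satisfy $f(gx)=\pi_X(g)f(x)$ and $h(gy)=\pi_Y(g)h(y)$ for orthogonal representations $\pi_X,\pi_Y$.

Put $\xi=\Sigma_X^{-1/2}f$ and $\zeta=\Sigma_Y^{-1/2}h$. We assume that the features express the pointwise mutual information (PMI):
$$\log\frac{dP}{d(P_X\otimes P_Y)}=\xi(x)^\top T^\star\zeta(y)+\text{const}.$$
Let $\sigma_1,\dots,\sigma_k$ be the nonzero singular values of $T^\star$, and define
$$\beta_c=\|T^\star\|_*=\sigma_1+\dots+\sigma_k .$$
These are the singular values of the centered PMI as an operator from $L^2(P_Y)$ to $L^2(P_X)$, so they depend only on $P$. Two examples follow.

- *Noisy captions.* There are $m$ image–caption pairs, and each caption is resampled uniformly with probability $\alpha\in(0,1)$. With centered one-hot features, $\beta_c=(1-\frac1m)\log(1+m\frac{1-\alpha}{\alpha})$.
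- *Shared and private content.* The modalities contain unit vectors $z,z'$ with joint density proportional to $e^{a\langle z,z'\rangle}$, $a>0$, as in Zimmermann et al. (2021). Each also contains an independent private vector, uniform on a sphere of any dimension. With coordinate features, $\beta_c=a$.

**Initialization.** Put $Z=[W\ V\ b_X\ b_Y]$ and $K=Z^\top Z$. An initialization is *admissible* if $K_0$ is positive definite and commutes with $\pi_X\oplus\pi_Y\oplus1\oplus1$. This requires $d\ge p+q+2$. The standard example is
$$K_0=\operatorname{diag}(w_XI_p,\ w_YI_q,\ \gamma_X^2,\ \gamma_Y^2). \tag{2}$$
It holds exactly for orthogonal initialization of $Z$, and in the limit $d\to\infty$ for independent Gaussian weights.

## 3 Explaining the Modality Gap

### 3.1 Temperature Movement Controls the Gap

The first lemma derives the parallel geometry and identifies the force on the gap.

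**Lemma 3.1.** *Let $P$ be homogeneous and let $u,v$ be continuous, equivariant and nonzero, with means $\bar u,\bar v$. Then $\|u\|=N_X$ and $\|v\|=N_Y$ are constant. Both means are orthogonal to every $u(x)-\bar u$ and every $v(y)-\bar v$. The gradient of $L$ with respect to a translation of $u$ is $\rho\bar u/N_X^2$, and likewise for $v$.*

Now let the backbones be trained too, so that $u=Wf_\theta(x)+b_X$ and $v=Vh_\phi(y)+b_Y$. The features are smooth in the parameters and need not be centered. Suppose $\mathcal G$ acts orthogonally on $\theta$ with $f_{g\theta}(gx)=\pi_X(g)f_\theta(x)$, and likewise on $\phi$.

Call the weights *symmetric* if, for all $g$, we have $g\theta=\theta$, $\pi(g)W=W\pi_X(g)$ and $\pi(g)b_X=b_X$, and likewise for $v$. For finite $\mathcal G$ acting by rotations, one obtains a symmetric multilayer perceptron by drawing one neuron per orbit and completing each orbit.

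Let $\bar W$ be the restriction of $[W\ b_X]$ to the fixed vectors of $\pi_X\oplus1$, and define $\bar V$ similarly. Put $m_X=(\mathbb Ef_\theta,1)$ and $\mu=\|m_X\|/N_X$.

**Theorem 3.2.** *Let $P$ be homogeneous and $\eta>0$. Start from symmetric weights for which $[\bar W\ \bar V]$ is injective, with least singular value $\lambda_0$. For $\varepsilon=0$, as long as the flow exists,*
$$\Delta(t)\ \ge\ \lambda_0\,\mu(t)\exp\Big(-\frac1\eta\int_0^t\mu^2\max(\dot\nu,0)\Big). \tag{3}$$
*For $\varepsilon\ge0$, suppose the trajectory stays in a compact set near which the encoders do not vanish and $L$ is analytic. Then it converges, with $\Delta_\infty>0$ if $\varepsilon=0$ and $\Delta_\infty=0$ if $\varepsilon>0$.*

This allows any depth and full feature learning. The compactness hypothesis excludes the perfectly matched regime of Yaras et al. (2024), where $\beta\to\infty$.

### 3.2 Learning the Temperature Makes the Gap Permanent

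In the head model we need no hypothesis on the trajectory.

**Theorem 3.3.** *Consider the head model with any admissible initialization, any $\beta_0>0$ and any $\eta>0$.*

1. *The flow converges exponentially fast. Its limiting logits minimize $J$ over all logit functions.*
2. *The limit satisfies $\beta_c<\beta_\infty<\infty$ and $\Delta_\infty>0$. At all times the gap vector is orthogonal to all centered embeddings.*
3. *The same model has a global minimizer with $\Delta=0$.*
4. *Suppose instead that the rows of $Z_0$ are independent $\mathcal N(0,K_0/d)$, with $K_0$ admissible, and fix $\delta>0$. With probability tending to one as $d\to\infty$, the flow converges to a global minimizer and $(K,\beta)$ stays within $\delta$ of the admissible trajectory for all $t\ge0$.*

The main step is to exclude a temperature that diverges or has infinite total variation. Part 4 is uniform in time, so the limits below also describe Gaussian initialization, up to an error that vanishes as $d\to\infty$.

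### 3.3 Shared Information Determines the Final Gap

**Theorem 3.4.** *Consider the head model with an admissible initialization, $\Sigma_X=I$, $\Sigma_Y=I$ and $N_X(0)=N_Y(0)=1$. Assume either $\eta>0$, or $\eta=0$ and $\beta_0>\beta_c$. Put $\kappa=\Delta_\infty^2/\Delta_0^2$.*

1. *At all times $\frac{d}{dt}\log\Delta=-\rho\ge L$. If $\eta>0$, then $\Delta(t)=\Delta_0\,(\beta_0/\beta(t))^{1/\eta}$.*
2. *Let $\chi_0=\frac12\big(\|W_0W_0^\top-V_0V_0^\top\|_*+\|b_X(0)\|^2+\|b_Y(0)\|^2\big)$, which lies in $(0,1]$. Then*
$$1-\frac{\beta_c}{\beta_0}\kappa^{\eta/2}\ \le\ \chi_0\kappa\ \le\ \Big(1-\frac{\beta_c^2}{\beta_0^2}\kappa^{\eta}\Big)^{1/2}. \tag{4}$$
3. *Under initialization (2), put $\omega=(w_X+w_Y)/2$. Then $\kappa$ is the unique solution in $(0,1)$ of*
$$\boxed{\ \kappa+\sum_{i=1}^k\Big(\sqrt{\omega^2\kappa^2+\sigma_i^2\kappa^\eta/\beta_0^2}-\omega\kappa\Big)=1\ } \tag{5}$$
*It strictly decreases in each $\sigma_i$ and strictly increases in $\beta_0$ and $\eta$.*

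**Remarks.**

- **A dimension-free bound.** For equal learning rates, $\eta=1$, inequality (4) gives
$$\Delta_\infty\ \ge\ \frac{\beta_0}{\beta_0+\beta_c}\,\Delta_0 .$$
- **The proposed causes enter one equation.** When $p,q\to\infty$ with the $\sigma_i$ fixed, (5) becomes $\kappa+(\beta_c/\beta_0)\kappa^{\eta/2}=1$. The initial cones of Liang et al. (2022) set $\Delta_0$. Weaker shared information preserves more of the gap, in line with Schrodi et al. (2024). So does a faster temperature, in line with Yaras et al. (2024). The batch size has no effect on the limit.
- **Mismatch can enlarge the gap permanently.** The gap grows whenever the loss is worse than chance. By (4), $\Delta_\infty>\Delta_0$ whenever $\chi_0+\beta_c/\beta_0<1$.
- **A tiny gap can become large.** Take $\eta=0$, orthogonal initial biases and $\|W_0W_0^\top-V_0V_0^\top\|_*\le\Delta_0^2$. Then $\chi_0\le\Delta_0^2$, so $\Delta_\infty^2\ge1-\beta_c/\beta_0$, however small $\Delta_0$ is.

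### 3.4 Permanence Extends to Wide Networks and General Data

Let $\mathcal X,\mathcal Y$ be finite and let $P$ have full support. Collect all $u(x)$ and $v(y)$ as the columns of $U$. For a positive definite kernel $H=H_X\oplus H_Y$, consider
$$\dot U=-(\nabla_UL)H,\qquad\dot\nu=\eta\rho,\qquad\eta>0. \tag{6}$$
Call a solution *separated* if it converges to a global minimizer with finite $\nu$ and linearly independent columns. In that case $\Delta_\infty>0$, and a hyperplane separates the two modalities.

**Theorem 3.5.** *Suppose $U_0$ has independent columns. The solution of (6) is separated in each of the following cases.*

- *(a) $P$ is homogeneous, and $H$ and $U_0^\top U_0$ are $\mathcal G$-invariant.*
- *(b) $P$ is arbitrary, $H=I$, and the columns of $U_0$ have a common norm $N$ with $\eta N^2\ge2$.*
- *(c) $P$ and $H$ are arbitrary, initially every $u(x)$ is orthogonal to every $v(y)$, and $\beta_0$ is sufficiently large. Here $\sup_t|\Delta(t)-\Delta_0|=O(1/\beta_0)$.*

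*Moreover, for a separated solution and $\delta>0$, there are $\delta',M>0$, independent of $d$, with the following property. Take a distribution within $\delta'$ of $P$ and a pair of smooth networks such that:*

- *the initial output Gram matrix is within $\delta'$ of $U_0^\top U_0$;*
- *the tangent kernel is within $\delta'$ of $H\otimes I_d$, in operator norm, on the ball of radius $M$ about the initial weights.*

*Then flow (1), with the same $\beta_0$ and $\eta$, converges to a global minimizer. Its output Gram matrix and $\beta$ stay within $\delta$ of those of the separated solution for all time.*

For multilayer perceptrons with standard smooth activations, the last two conditions are the usual infinite-width limits (Jacot et al., 2018; Lee et al., 2019). One scales the outputs by $d^{-1/2}$, uses learning rate $d$ for the weights, fixes a large $d$, and lets the width grow. Both limiting kernels must be positive definite. They are rotation invariant, as case (a) requires when $\mathcal G$ acts by rotations.

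## 4 Mitigating the Modality Gap

### 4.1 A Fixed Temperature Has a Sharp Threshold

Write $F(T)=J(\xi^\top T\zeta)$. Along an admissible trajectory the logits equal $\xi^\top T(t)\zeta$ plus a constant (Lemma B.1).

**Theorem 4.1.** *In the head model with an admissible initialization and fixed $\beta$, the flow converges, and $T_\infty$ minimizes $F$ on $\{\|T\|_*\le\beta\}$. There are three regimes.*

| Inverse temperature | Limiting loss | Modality gap |
|---|---|---|
| $\beta<\beta_c$ | strictly above $\min J$ | tends to zero exponentially |
| $\beta=\beta_c$ | $\min J$ | tends to zero |
| $\beta>\beta_c$ | $\min J$ | has a positive limit |

*The same holds for any positive continuous schedule that equals $\beta$ after a finite time.*

The threshold does not depend on the feature covariances, the batch size or the choice of admissible initialization. Exactly one fixed temperature gives both optimal loss and zero gap. By Theorem 3.3, a learned $\beta$ always ends above that value.

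In the setting of Theorem 3.4(3), a schedule affects the final gap only through its last value; see (13). Published experiments agree qualitatively, although they lie outside our hypotheses. Yaras et al. (2024) report gaps of $0.669$, $0.334$ and $0.122$ at fixed temperatures $0.01$, $0.02$ and $0.04$. Their schedules from $0.01$ to the latter two values give $0.384$ and $0.137$. Mager et al. (2026) observe a steep transition in modality separability as a fixed temperature varies.

### 4.2 A Temperature Penalty Closes the Gap

Slowing the temperature reduces the gap in (5), but no $\eta>0$ removes it. Adding $\varepsilon\beta$ to the loss does.

**Theorem 4.2.** *In the head model, let $\eta,\varepsilon>0$ and start from an admissible state with $L+\varepsilon\beta<0$. Then:*

1. *The flow converges, and $\Delta(t)\to0$ exponentially fast.*
2. *The limiting embeddings $\hat u,\hat v$ have the same covariance matrix.*
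3. *$T_\infty$ minimizes $F(T)+\varepsilon\|T\|_*$. Moreover $L_\infty-\min J\le C\varepsilon^2$ and $|\beta_\infty-\beta_c|\le C\varepsilon$, where $C$ depends only on $F$.*

Ordinary training preserves admissibility and brings $L$ below zero. Any sufficiently small penalty can therefore be switched on after a warm-up.

## 5 Conclusion

In the settings studied here, the modality gap is a property of the optimum that training selects, and longer training cannot remove it. In the whitened head model its size follows from the initialization, the temperature dynamics and the PMI spectrum.

Our results concern population gradient flow. The exact formula and the threshold use homogeneity, and the random-initialization results need a large embedding dimension. Narrow embeddings, adaptive optimizers and an exact law for heterogeneous data remain open.

## A Related Works

**Dynamics of the gap.** Lemma 3.1 of Yaras et al. (2024) couples their scalar offset to the temperature. It is the prototype of our Theorem 3.4(1), in which the gap is instead produced by the encoder weights. Chowers et al. (2026) show that tight initial clusters flatten along the gap. They then assume that the softmax matrices remain doubly stochastic. Our Lemma 3.1 uses the same cancellation, derives it from homogeneity and retains the normalization term.

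**Static explanations.** Yi et al. (2025) obtain a gap by confining the modalities to different hyperplanes. Bangachev et al. (2025) prove linear separability for a range of zero-loss configurations. Cai et al. (2026) identify a repulsive term in the population energy. These results do not determine which minimizer training selects.

**Techniques.** Conservation of imbalance and its use for convergence come from the study of linear networks (Arora et al., 2018; Du et al., 2018; Min et al., 2021). Kunin et al. (2020) relate such laws to symmetry. The optimality certificate in Lemma B.3 is of Burer–Monteiro (2003) type, and its use along a trajectory parallels Chizat and Bach (2018).

## B Proofs

### B.1 Preliminaries

Positive constants $c,C$ may change from line to line and never depend on time. We use three published results.

**(F1)** (Łojasiewicz, 1984; Absil and Kurdyka, 2006.) A gradient trajectory of an analytic function that stays in a compact subset of its domain has finite length and converges to a critical point. For any neighborhood of a local minimizer, trajectories starting sufficiently close to the minimizer stay in that neighborhood and converge to a point with the same value. Rescaling $\nu$ makes (1) a gradient flow when $\eta>0$.

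**(F2)** (Kurdyka, 1998, Theorem 1.) Let $E>0$ be differentiable on a bounded open set and definable in an o-minimal structure. There is a positive, increasing $C^1$ function $\Psi$ with $\Psi'(E)\|\nabla E\|\ge1$ wherever $E$ is sufficiently small. We use the structure $\mathbb R_{\rm an}$, which contains semialgebraic maps and analytic functions restricted to compact boxes.

**(F3)** (Fuchs and van de Graaf, 1999.) For positive semidefinite $M_1,M_2$ of trace one and $\varphi=\|M_1^{1/2}M_2^{1/2}\|_*$,
$$1-\varphi\le\tfrac12\|M_1-M_2\|_*\le\sqrt{1-\varphi^2}.$$

The functional $J$ is convex and is unchanged by adding a constant to $s$. It is minimized by the PMI (van den Oord et al., 2018). Indeed, each row or column term is a cross-entropy for locating the true partner among shuffled candidates, and the softmax of the PMI is the posterior.

Draw a batch, choose one of its $2n$ rows and columns uniformly, and sample an entry from the corresponding softmax. Let $Q$ be the law of the resulting pair, and put $r=P-Q$. Differentiation gives
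$$\delta J=-\int\delta s\,dr,\qquad\rho=\int s\,dr .$$
Convexity gives $0=J(0)\ge J(s)+\rho$, that is,
$$\rho\le-L. \tag{7}$$

### B.2 Proof of Lemma 3.1

Invariant functions on $\mathcal X$ or $\mathcal Y$ are constant, so the norms are constant. The Haar average $\Pi=\int\pi(g)\,dg$ is an orthogonal projection with $\Pi u(x)=\bar u$ and $\Pi v(y)=\bar v$. The means lie in its range and the centered embeddings lie in its kernel, which proves orthogonality.

By averaging test functions over $\mathcal G$, every invariant finite signed measure on $\mathcal X$ equals its total mass times $P_X$, and likewise on $\mathcal Y$. Since $s$ is invariant, so are $r$ and $s\,r$. Hence $r$ has zero marginals, while $s\,r$ has marginals $\rho P_X$ and $\rho P_Y$. For arbitrary variations, equivariant or not, it follows that
$$\delta L=-\frac{\beta}{N_XN_Y}\int\big(\langle\delta u,v\rangle+\langle u,\delta v\rangle\big)dr+\rho\Big(\frac{\mathbb E\langle u,\delta u\rangle}{N_X^2}+\frac{\mathbb E\langle v,\delta v\rangle}{N_Y^2}-\delta\nu\Big). \tag{8}$$
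For constant $\delta u,\delta v$ the integral vanishes, giving the last claim. ∎

### B.3 Proof of Theorem 3.2

Let $g$ send $(\theta,W,b_X)$ to $(g\theta,\pi(g)W\pi_X(g)^\top,\pi(g)b_X)$, and act similarly on the second encoder. This orthogonal action replaces $u(x),v(y)$ by $\pi(g)u(g^{-1}x),\pi(g)v(g^{-1}y)$, so it preserves $L$. By uniqueness of solutions, symmetric weights stay symmetric. Lemma 3.1 therefore applies at all times.

The vector $m_X$ is fixed by $\pi_X\oplus1$. For any fixed vector $z$, the function $\langle(f_\theta(x),1),z\rangle$ is invariant and so equals $\langle m_X,z\rangle$. Adding $ez^\top$ to $[W\ b_X]$ thus translates $u$ by $\langle m_X,z\rangle e$. Since $\bar u=\bar Wm_X$, Lemma 3.1 gives
$$\dot{\bar W}=-\frac{\rho}{N_X^2}\bar Wm_Xm_X^\top .$$
Hence $\bar W=\bar W_0\Phi_X$, where $\Phi_X$ solves the same equation from the identity. For $z\neq0$ we have $\frac d{dt}\log\|\Phi_X^\top z\|\ge-\mu^2\max(\rho,0)$, which bounds the least singular value of $\Phi_X$ from below. With the analogous notation for $v$,
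$$\Delta=\Big\|\frac{\bar W_0\Phi_Xm_X}{N_X}-\frac{\bar V_0\Phi_Ym_Y}{N_Y}\Big\|\ge\lambda_0\frac{\|\Phi_Xm_X\|}{N_X}.$$
Substituting $\rho=\dot\nu/\eta$ proves (3).

In the compact case, (F1) gives convergence and $\int|\dot\nu|<\infty$. Also $c\le\mu\le C$, since $\|m_X\|\ge1$. If $\varepsilon=0$, then (3) gives $\Delta_\infty>0$. If $\varepsilon>0$, the limit has $\rho=\varepsilon\beta>0$ and zero bias gradients, so Lemma 3.1 forces $\bar u=\bar v=0$. ∎

### B.4 Proof of Theorem 3.3

For any $Z$ with both heads nonzero, define
$$N_X^2=\operatorname{tr}(W\Sigma_XW^\top)+\|b_X\|^2,\qquad A=W\Sigma_X^{1/2}/N_X,$$
and define $N_Y,B$ similarly. Put
$$T=\beta A^\top B,\qquad\mathcal L(Z,\nu)=F(T),\qquad R=-\nabla F(T).$$
Note that $\|T\|_*\le\beta\|A\|\|B\|\le\beta$.

The function $F$ is analytic because the features are bounded. Its second derivative in a direction $T'$ is an average of softmax variances. If this vanishes, then $\xi(x_1)^\top T'(\zeta(y_1)-\zeta(y_2))=0$ almost surely. Taking the variance over the independent variable $y_2$ gives $T'^\top\xi(x_1)=0$, so $T'=0$.

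Thus $F$ has a positive definite Hessian and a unique minimizer $T^\star\ne0$, with $F(T^\star)=\min J<0$. Its sublevel sets are compact, and it is strongly convex on each. On any one of them,
$$c\|R\|^2\le F(T)-F(T^\star)\le C\|R\|^2,\qquad\|T-T^\star\|\le C\|R\|. \tag{9}$$

**Lemma B.1.** *From an admissible initialization, (1) exists for all time and stays admissible, with $c\le N_X,N_Y\le C$. Along it, the encoders are equivariant, $s=\xi^\top T\zeta+\mathrm{const}$, $\rho=\langle R,T\rangle$, and $\dot Z=-\nabla_Z\mathcal L=-ZS$, where*
$$S=G\begin{pmatrix}\rho I&-\beta R&0\\-\beta R^\top&\rho I&0\\0&0&\rho I_2\end{pmatrix}G,\qquad G=\operatorname{diag}\Big(\frac{\Sigma_X^{1/2}}{N_X},\frac{\Sigma_Y^{1/2}}{N_Y},\frac1{N_X},\frac1{N_Y}\Big). \tag{10}$$
*In particular, $b_X(t)=b_X(0)\exp(-\int_0^t\rho/N_X^2)$, and likewise for $b_Y$.*

*Proof.* Let $\tilde\pi=\pi_X\oplus\pi_Y\oplus1\oplus1$. Define $\pi(g)$ by $\pi(g)Z_0=Z_0\tilde\pi(g)$ on the range of $Z_0$, and as the identity on its orthogonal complement. Admissibility makes this an orthogonal representation. As in B.3, the relation $\pi(g)Z=Z\tilde\pi(g)$ persists, so the encoders stay equivariant.

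By Lemma 3.1 the biases are orthogonal to the centered embeddings, which gives the form of $s$. Hence $R=\int\xi\zeta^\top dr$ and $\rho=\langle R,T\rangle$. Terms of the integrand in (8) that depend on at most one variable integrate to zero. What remains is $\delta L=-\langle R,\delta T\rangle=\delta\mathcal L$. Differentiating $\mathcal L$ gives (10).

Scale invariance conserves $\|W\|^2+\|b_X\|^2$ and $\|V\|^2+\|b_Y\|^2$. This bounds $Z$ and gives $c\le N_X,N_Y\le C$. The objective is bounded below, so $\int\dot\nu^2<\infty$ and $\nu$ cannot blow up in finite time. Finally, $\dot Z=-ZS$ preserves rank. ∎

**Lemma B.2.** *Along this flow, put $\varphi=\|T\|_*/\beta$ and*
$$\chi=\tfrac12\big(\|AA^\top-BB^\top\|_*+\|b_X\|^2/N_X^2+\|b_Y\|^2/N_Y^2\big).$$
*Then*
$$1-\varphi\le\chi\le\sqrt{1-\varphi^2},\qquad(1-\varphi)|\rho|\le C\sqrt\varphi\,\|\nabla_Z\mathcal L\|. \tag{11}$$

*Proof.* Apply (F3) to $AA^\top\oplus\operatorname{diag}(\|b_X\|^2/N_X^2,0)$ and $BB^\top\oplus\operatorname{diag}(0,\|b_Y\|^2/N_Y^2)$. Polar decomposition identifies the quantity $\varphi$ in (F3) with $\|A^\top B\|_*$. This proves the bounds on $\chi$.

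Let $\Pi_-$ project onto the negative eigenspace of $AA^\top-BB^\top$. Then
$$\|\Pi_-A\|^2+\|(I-\Pi_-)B\|^2=\tfrac12\big(\|A\|^2+\|B\|^2-\|AA^\top-BB^\top\|_*\big)=1-\chi\le\varphi .$$
The variation $\delta W=\Pi_-W$, $\delta V=(I-\Pi_-)V$ therefore has norm at most $C\sqrt\varphi$. It satisfies $\delta(W^\top V)=W^\top V$ and $\delta\log(N_XN_Y)=1-\chi$. Thus $\delta T=\chi T$ and $\delta\mathcal L=-\chi\rho$. Cauchy–Schwarz and $\chi\ge1-\varphi$ finish the proof. ∎

**Step 1: $\rho$ is integrable.** Suppose first that $L\ge0$ at all times. Then $\rho\le0$ by (7). Since $b_X(0)\ne0$ and $b_X$ is bounded, Lemma B.1 gives $\int|\rho|<\infty$.

Otherwise $L(t_0)<0$ for some $t_0$. Let $L_\infty=\lim L$. We may assume $L>L_\infty$ at all times, since otherwise the flow becomes stationary. Use the coordinates $(Z,z)$, where $z=\beta^{-1/2}>0$. Let $\mathcal O$ be the open set on which
$$L_\infty<\mathcal L<L(t_0)/2$$
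and each of the two conserved quantities lies strictly between half and twice its initial value.

On $\mathcal O$ we have $c\le\|T\|_*\le C$, and hence $\beta\ge c$. So $\mathcal O$ is bounded. The map $(Z,z)\mapsto T$ is semialgebraic and takes $\mathcal O$ into a compact box, so $\mathcal O$ and $\mathcal L|_{\mathcal O}$ are definable in $\mathbb R_{\rm an}$. The trajectory lies in $\mathcal O$ for $t\ge t_0$.

Put $\Gamma^2=\|\nabla_Z\mathcal L\|^2+\eta\rho^2=-\dot L$. If $\varphi\le\frac12$, then (11) gives $\sqrt\beta\,|\rho|\le C\Gamma$. If $\varphi>\frac12$, then $\beta<2\|T\|_*\le C$, and the same bound follows from $|\rho|\le\Gamma/\sqrt\eta$. Since $\partial_z\mathcal L=2\sqrt\beta\,\rho$, we obtain $\|\nabla_{(Z,z)}\mathcal L\|\le C\Gamma$ along the trajectory.

Apply (F2) to $E=\mathcal L-L_\infty$. For large $t$,
$$-\frac d{dt}\Psi(E)=\Psi'(E)\,\Gamma^2\ge\Gamma/C .$$
As $\Psi>0$, this gives $\int\Gamma<\infty$, and so $\int|\rho|<\infty$.

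**Step 2: convergence to a positive gap.** Integrability of $\rho$ makes $\nu$ converge. By (10),
$$\frac d{dt}\log\det K=-2\operatorname{tr}S=-2\rho\Big(\frac{1+\operatorname{tr}\Sigma_X}{N_X^2}+\frac{1+\operatorname{tr}\Sigma_Y}{N_Y^2}\Big),$$
which is integrable. Since $K$ is bounded, $K\succeq cI$ at all times. Using (9),
$$-\dot L\ge\|ZS\|^2\ge c\|S\|^2\ge c\|R\|^2\ge c\,(L-\min J).$$
So $L-\min J$ and $R$ decay exponentially. All velocities are $O(\|R\|)$, and therefore the parameters converge exponentially.

The limiting biases are linearly independent, so $\Delta_\infty=\|b_X/N_X-b_Y/N_Y\|>0$. They also force $\|A\|,\|B\|<1$, whence $\beta_c\le\beta_\infty\|A\|\|B\|<\beta_\infty$. Together with Lemma 3.1, this proves parts 1 and 2.

**Step 3: a gap-free minimizer.** Write $T^\star=U_1\operatorname{diag}(\sigma)U_2^\top$. Take $u=\operatorname{diag}(\sigma)^{1/2}U_1^\top\xi$ and $v=\operatorname{diag}(\sigma)^{1/2}U_2^\top\zeta$, padded with zeros. Invariance of $P$ gives $\pi_X(g)T^\star=T^\star\pi_Y(g)$. Hence $\|u\|^2=\xi^\top(T^\star T^{\star\top})^{1/2}\xi$ is invariant and equals its mean $\beta_c$. The same holds for $v$. At $\beta=\beta_c$ the logits are $\xi^\top T^\star\zeta$, and both means vanish.

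**Step 4: Gaussian initialization.** The loss depends on $Z$ only through $K$, so the flow commutes with isometric embeddings of the output space. We may therefore replace any initial $Z$ by the square matrix $(Z^\top Z)^{1/2}$. For Gaussian rows this tends to $K_0^{1/2}$ in probability.

The trajectory from $K_0^{1/2}$ converges to a global minimizer of $L$, near which $L$ is analytic. Choose a time at which it lies inside a small trapping neighborhood supplied by (F1). Continuous dependence on initial conditions controls nearby trajectories up to that time, and (F1) controls them afterwards. ∎

### B.5 Proof of Theorem 3.4

We have $T\to T^\star$ and $\Delta_\infty>0$. This follows from Theorem 3.3 if $\eta>0$, and from Theorem 4.1, proved independently below, if $\eta=0$.

Norm conservation gives $N_X=N_Y=1$ at all times, so (10) reads
$$\dot W=\beta VR^\top-\rho W,\qquad\dot V=\beta WR-\rho V,\qquad\dot b_X=-\rho b_X,\qquad\dot b_Y=-\rho b_Y .$$
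Put $D=WW^\top-VV^\top$ and $\kappa_t=\exp(-2\int_0^t\rho)$. The terms containing $R$ cancel in $\dot D$, leaving $\dot D=-2\rho D$. Hence
$$D=\kappa_tD_0,\qquad\chi=\kappa_t\chi_0,\qquad\Delta^2=\kappa_t\Delta_0^2. \tag{12}$$
Also $\beta=\beta_0\kappa_t^{-\eta/2}$. Part 1 now follows from (7), and part 2 follows by taking limits in (11).

For part 3, let $Y=[W\ V]$ and $M=\operatorname{diag}(I_p,-I_q)Y^\top Y$. Then $Y$ is injective, $M$ is invertible and $DY=YM$. Under (2) the eigenvalues of the symmetric matrix $D_0$ are $w_X$, $-w_Y$ and $0$. Thus $D(D-\kappa_tw_XI)(D+\kappa_tw_YI)=0$. Multiplying by $Y$ on the right gives
$$(M-\kappa_tw_XI)(M+\kappa_tw_YI)=0 .$$
The upper left block of this identity is
$$(W^\top W-\kappa_tw_XI)(W^\top W+\kappa_tw_YI)=TT^\top/\beta^2 .$$
The eigenvalues of $W^\top W$ are positive. Solving the quadratic shows that they equal
$$\kappa_tw_X+\sqrt{\omega^2\kappa_t^2+\sigma_i(T)^2/\beta^2}-\omega\kappa_t,\qquad i=1,\dots,p,$$
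with singular values padded by zeros. Sum them, and use $\|W\|^2+\kappa_t\gamma_X^2=1$ and $pw_X+\gamma_X^2=1$, to get
$$\kappa_t+\sum_i\Big(\sqrt{\omega^2\kappa_t^2+\sigma_i(T(t))^2/\beta(t)^2}-\omega\kappa_t\Big)=1. \tag{13}$$
The derivation of (12) and (13) holds for any temperature schedule. Letting $t\to\infty$ gives (5).

Since $k\omega\le(pw_X+qw_Y)/2<1$, the left side of (5) strictly increases in $\kappa$. It exceeds one at $\kappa=1$, so the solution is unique and lies in $(0,1)$. For fixed $\kappa\in(0,1)$, the left side strictly increases in each $\sigma_i$ and strictly decreases in $\beta_0$ and $\eta$. This gives the stated monotonicity. ∎

### B.6 Proof of Theorem 3.5

View $r$ as a matrix. Then $\nabla_UL=US$, where $S$ is symmetric and its only possibly nonzero entries are
$$S_{xy}=S_{yx}=-\frac{\beta r_{xy}}{\|u(x)\|\|v(y)\|},\qquad S_{xx}=\frac{\sum_yr_{xy}s_{xy}}{\|u(x)\|^2},\qquad S_{yy}=\frac{\sum_xr_{xy}s_{xy}}{\|v(y)\|^2}.$$
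By full support, the Hessian of $J$ vanishes only in directions that are constant along every row and column. Modulo constants, $J$ therefore has compact sublevel sets and is strongly convex on each. Put $E=L-\min J$. The entries of $r$ sum to zero, so on a sublevel set, and for bounded $U$,
$$c\|r\|^2\le E\le C\|r\|^2,\qquad|\rho|\le C\|r\|,\qquad\|\nabla_UL\|^2\ge c\,\beta^2\lambda_{\min}(U^\top U)\,E. \tag{14}$$

*Case (a).* The constant vector is an eigenvector of $H_X$. Hence $H_X(x,x')=a\,(1+\langle f(x),f(x')\rangle)$ for some $a>0$ and equivariant features $f$ whose coordinates form a basis of the centered functions. Write $u=\sqrt a\,(Wf+b_X)$, and treat $v$ similarly. Then (6) is the head flow with an admissible initialization. The PMI has constant row and column means, so these features express it. Step 2 of B.4 shows that the solution is separated.

*Case (b).* Scale invariance conserves each column norm. Thus $\operatorname{tr}S=2\rho/N^2$, and
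$$\det(U^\top U)\,\beta^{4/(\eta N^2)}\quad\text{is constant.}$$
Since $U$ is bounded, $\beta\ge c$ and $\lambda_{\min}(U^\top U)\ge c\beta^{-4/(\eta N^2)}$. As $\eta N^2\ge2$, (14) gives $\dot E\le-cE$. Therefore $r$ and $\rho$ are integrable, so $\nu$ converges, and then $U$ converges. The limiting determinant is positive.

*Case (c).* Here $L(0)=0$ for every $\beta_0$, so the constants in (14) do not depend on $\beta_0$. While $U$ stays in a small fixed ball about $U_0$ and $|\nu-\nu_0|\le1$, (14) gives $\|r\|\le Ce^{-c\beta_0^2t}$. Also $\|\dot U\|\le C\beta_0\|r\|$ and $|\dot\nu|\le C\|r\|$. The paths of $U$ and $\nu$ thus have lengths $O(1/\beta_0)$ and $O(1/\beta_0^2)$. For large $\beta_0$ the solution never leaves this region, and the claim follows.

*Stability.* By polar decomposition, embed the separated solution in $\mathbb R^d$ so that its initial value is within $O(\delta')$ of the network outputs. The matrix $S$ is a smooth function of $(U^\top U,\nu,P)$, so the constants below do not depend on $d$.

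Take a small ball about the limit $(U_\infty,\nu_\infty)$. Within it, (14) holds uniformly for nearby distributions, each with its own excess loss $E$. While the tangent kernel is close to $H\otimes I_d$, we have $\dot E\le-cE$ there, and the weights, outputs and $\nu$ move at speed at most $C\sqrt E$. A trajectory in the inner half of this ball with sufficiently small $E$ therefore stays in the ball and converges, and its weights move at most one further unit.

Choose $t_1$ after which the separated solution meets these conditions strictly. By Cauchy–Schwarz, the network weights move at most $\sqrt{t_1(E_0+1)}$ before $t_1$, where $E_0$ belongs to the separated solution. Set $M=\sqrt{t_1(E_0+1)}+2$, so that the kernel hypothesis applies throughout. For small $\delta'$, Grönwall's inequality keeps the two solutions close on $[0,t_1]$, and the trapping argument applies afterwards. ∎

### B.7 Proof of Theorem 4.1

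We return to the notation of B.4.

**Lemma B.3.** *If an admissible trajectory converges, its limit satisfies*
$$\rho=\langle R,T\rangle=\|R\|_{\rm op}\|T\|_*=\beta\|R\|_{\rm op}.$$

*Proof.* The rows of $Z$ span all solutions of $\dot y=-S(t)y$, so every solution is bounded. Suppose the least eigenvalue of $S_\infty$ is $-a<0$. Choose $\delta\in(0,a)$ so that all other eigenvalues are at least $-a+2\delta$. Split $y=y_1+y_2$ along the least eigenspace and its complement, and put $\psi=\|y_1\|^2-\|y_2\|^2$. For large $t$,
$$\dot\psi\ge2(a-\delta)\psi+2\big(\delta-\|S(t)-S_\infty\|_{\rm op}\big)\|y\|^2\ge2(a-\delta)\psi .$$
A solution with $\psi>0$ at such a time is unbounded, a contradiction. Thus $S_\infty\succeq0$. By (10),
$$\beta\|R\|_{\rm op}\le\rho=\langle R,T\rangle\le\|R\|_{\rm op}\|T\|_*\le\beta\|R\|_{\rm op}.\qquad∎$$

For fixed $\beta$, Lemma B.1 and (F1) show that the trajectory has finite length and converges. If $\|T'\|_*\le\beta$, convexity and Lemma B.3 give
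$$F(T')\ge F(T_\infty)-\langle R_\infty,T'-T_\infty\rangle\ge F(T_\infty).$$
So $T_\infty$ is the constrained minimizer.

- If $\beta<\beta_c$, then $T_\infty\ne T^\star$, so $R_\infty\ne0$ and $\rho_\infty>0$. Both biases decay exponentially by Lemma B.1.
- If $\beta=\beta_c$, then $T_\infty=T^\star$ and $\varphi_\infty=1$. By (11), $\chi_\infty=0$, so both biases tend to zero.
- If $\beta>\beta_c$, then $T_\infty=T^\star$ and $\varphi_\infty<1$. By (11), $|\rho|\le C\|\dot Z\|$ for large $t$. Hence $\rho$ is integrable, and Step 2 of B.4 gives $\Delta_\infty>0$.

A schedule preserves symmetry and rank over any finite interval. The argument therefore applies from the time at which the schedule becomes constant. ∎

### B.8 Proof of Theorem 4.2

The objective $F(T)+\varepsilon\beta$ is nonincreasing and starts below zero. Hence $\beta\le-\min F/\varepsilon$ and $F(T)\le-c$. The latter gives $\beta\ge\|T\|_*\ge c$. The trajectory thus lies in a compact set and converges by (F1).

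At the limit $\rho=\varepsilon\beta>0$, so both biases decay exponentially. Lemma B.3 gives
$$\|R\|_{\rm op}=\varepsilon,\qquad\|T\|_*=\beta,\qquad\langle R,T\rangle=\varepsilon\|T\|_* .$$
The first and third identities say that $-\nabla F(T)\in\varepsilon\,\partial\|T\|_*$, so $T$ minimizes $F+\varepsilon\|\cdot\|_*$. The second gives $\varphi=1$, so (11) yields $AA^\top=BB^\top$. These are the covariances of $\hat u$ and $\hat v$.

Finally, $\|R\|\le\varepsilon\sqrt{\min(p,q)}$. Applying (9) on the fixed set $\{F\le0\}$ gives $L_\infty-\min J\le C\varepsilon^2$ and $|\beta_\infty-\beta_c|\le\|T_\infty-T^\star\|_*\le C\varepsilon$. ∎
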